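# Saturation of Linearly Parameterized α-Potential Functions in Smooth Games with Scalar Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Maheshwari compute the tightest α-potential of a continuous game within the span of $d$ prescribed features. We ask how close its error can come to the least error among all functions. For $N$ players with actions in $[0,1]$ and utilities in the unit ball of $C^s$, we study the worst-case gap of the best feature map fixed in advance. For exact potential games this gap has order $d^{-s/N}$.

For general games we prove that the order is $d^{-\min\{s,s_N\}/N}$ up to logarithmic factors, where $s_2=4$, $s_3=3$, and $s_N=2$ for $N\ge4$. This holds for all integers $N\ge2$ and $s\ge1$ except $(N,s)=(3,3)$, where we place the exponent between $5/6$ and $1$. Thus, with four or more players, derivatives beyond the second do not improve the exponent of any feature map, and monomials are optimal up to a power of $\log\log d$.

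## I. Introduction

A potential function reduces the analysis of a game to that of a single objective [1]. Most games have none, so one uses an α-potential, whose increments match every unilateral gain to within $\alpha$ [2], [3]. The resulting equilibrium and learning guarantees degrade as $\alpha$ grows. For finite games, the least $\alpha$ is the value of a linear program [2].

For continuous actions, explicit constructions give upper bounds on $\alpha$ [3], [4], and Matni [5] projects polynomial games onto polynomial potential games. Chen and Maheshwari [6] optimize over potentials $\langle\theta,\psi(\cdot)\rangle$ with $\theta\in\mathbb R^d$. Linearity in $\theta$ makes their inner problems convex and permits the finite-tuple reformulation of [7]. Their guarantees concern the optimum $p^\star$ within the class. For the choice of $\psi$, they point to the Stone–Weierstrass theorem and to fixed neural representations.

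This leaves open how large $d$ must be for $p^\star$ to approach the unrestricted optimum $\alpha^\star$. The answer limits any improvement of their solvers, since each tuple holds $d+1$ deviations and each primal message holds $d+1$ numbers. The theory of Kolmogorov widths [8] gives a worst-case gap of at least $cd^{-s/N}$ for $C^s$ utilities. We know of no stronger earlier lower bound, and of no earlier rate from above.

We consider scalar actions, fixed $N$ and $s$, and features chosen before the game is known. Our contributions are the following.

**(1)** For every feature map, we construct smooth games with gap at least $d^{-s_N/N}$, up to a power of $\log\log d$, however large $s$ is (Theorem 3(i)). At a further loss $d^{-\nu}$, for any fixed $\nu>0$, the utilities can be polynomials of degree at most $d^\nu$ that are concave in the player's own action (Corollary 7).

**(2)** We give feature maps that attain the resulting exponent for every $(N,s)\ne(3,3)$ (Theorem 3(ii)). For $N\ge4$ and $s\ge2$, worst-case accuracy $\varepsilon$ therefore requires $\varepsilon^{-N/2+o(1)}$ features, and this many suffice.

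**(3)** We show that four players is the exact threshold. With two or three players, and only then, a third derivative improves the exponent. The three-player case rests on a regularity estimate for optimal potentials (Lemma 8).

The closest precedent comes from weak KAM theory, in whose language α-potentials are subsolutions. Zavidovique [9], following Bernard [10], constructs $C^{1,1}$ critical subsolutions for semiconcave twist costs and notes that this regularity is optimal in general. That result concerns the regularity of subsolutions, whereas ours bounds approximation from arbitrary subspaces. We borrow the path formula in Lemma 8 from this theory. Second-order saturation is also classical for positive polynomial operators [11], but our lower bound assumes neither positivity nor polynomials.

Three further ideas are borrowed. The two-player problem is the approximation of $u_1-u_2$ by sums of univariate functions, studied by Diliberto and Straus [12]. Composition creates rapid oscillation, as in Telgarsky [13]. Our dimension count is the orthogonality argument used by Barron [14].

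*Notation.* The norm $\|f\|_{C^s}$ is the largest supremum of a partial derivative of order at most $s$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $N$ and $s$. Polynomial degrees are counted in each variable separately. We write $\xi\circ x$ for the coordinatewise product.

We use Jackson's theorem in its simultaneous form [11], [15]. On a box with sides comparable to $\ell\le1$, for $f\in C^s$ and $k\ge s$, some polynomial of degree at most $k$ approximates all derivatives of $f$ of order $j\le s$ within $C(\ell/k)^{s-j}\|f\|_{C^s}$.

## II. Problem Formulation

A game is a tuple $u=(u_1,\dots,u_N)$ of utilities on $\mathcal A=[0,1]^N$. An *$i$-line* is a set obtained by fixing $a_{-i}$ and varying $a_i$. A *move* of player $i$ is a pair $a\to a'$ on an $i$-line, and we write $\Delta q=q(a')-q(a)$. Let $\mathcal U_s$ be the set of games with $\|u_i\|_{C^s}\le1$ for all $i$.

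**Definition 1 (Potential error).** For any function $\phi:\mathcal A\to\mathbb R$, let $\mathcal E_u(\phi)$ be the supremum of $|\Delta\phi-\Delta u_i|$ over all players $i$ and all their moves. Set $\alpha^\star(u)=\inf_\phi\mathcal E_u(\phi)$.

**Definition 2 (Feature gap).** For continuous $\psi:\mathcal A\to\mathbb R^d$, let $p^\star(u,\psi)=\inf_{\theta\in\mathbb R^d}\mathcal E_u(\langle\theta,\psi\rangle)$. Set
$$\gamma_{N,s}(d)=\inf_\psi\ \sup_{u\in\mathcal U_s}\big[p^\star(u,\psi)-\alpha^\star(u)\big].$$

The error $\mathcal E_u(\phi)$ is the largest oscillation of any $\phi-u_i$ on an $i$-line. Hence $\mathcal E_u(\phi)\le\alpha$ if and only if there are functions $g_i(a_{-i})$ with
$$|u_i+g_i-\phi|\le\alpha/2\qquad\text{for all }i.\tag{1}$$
One may take $g_i$ to be the midpoint of the range of $\phi-u_i$ on the line. Perturbing $\phi$, or the utilities, by at most $\varepsilon$ changes the error by at most $2\varepsilon$.

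**Theorem 3 (Saturation).** *Let $N\ge2$ and $s\ge1$ be integers. Put $s_2=4$, $s_3=3$, $s_N=2$ for $N\ge4$, and $r=\min\{s,s_N\}/N$. For all sufficiently large $d$, the following hold.*

*(i) For every continuous $\psi:\mathcal A\to\mathbb R^d$, some $C^\infty$ game $u\in\mathcal U_s$ satisfies*
$$p^\star(u,\psi)-\alpha^\star(u)\ge c\,d^{-r}(\log\log d)^{-s-2}.$$

*(ii) We have $\gamma_{N,s}(d)\le Cd^{-r}$, unless $N=3$ and $s\in\{3,4\}$. In those two cases,*
$$\gamma_{3,4}(d)\le Cd^{-1}\log d,\qquad\gamma_{3,3}(d)\le Cd^{-5/6}.$$
*If $N\ge4$ or $s\le2$, monomials attain the upper bound.*

Section III proves (i), and Section IV proves (ii).

**Remark 4 (Conventions).** In [6], $\psi$ is Lipschitz and $\theta$ lies in a compact convex set. These restrictions do not change $\gamma_{N,s}$. Indeed, only potentials with $\mathcal E_u(\phi)\le\mathcal E_u(0)\le1$ matter, and these oscillate by at most $2N$. Modulo constant potentials, they come from a bounded set of parameters, on which a uniform Lipschitz approximation of $\psi$ loses arbitrarily little.

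**Remark 5 (Source of the saturation).** If $\alpha^\star(u)=0$, then
$$\phi^0(a)=\sum_i\big[u_i(a_1,\dots,a_i,0,\dots,0)-u_i(a_1,\dots,a_{i-1},0,\dots,0)\big]\tag{2}$$
is an exact $C^s$ potential, so monomials give gap $O(d^{-s/N})$. A nonlinear class gives this rate for every game: let $\theta$ list the coefficients of a polynomial approximation of $u$, and let $\phi_\theta$ be a near-optimal potential of that polynomial game. Saturation therefore needs both $\alpha^\star>0$ and linearity in $\theta$.

## III. Lower Bounds for Arbitrary Features

### A. The classical bound

Choose $d+2$ points $a^j$ with mutual distances at least $h\asymp d^{-1/N}$. Some weights $\lambda_j$ with $\sum_j|\lambda_j|=1$ annihilate the constants and all $d$ features at these points. Disjoint smooth bumps give a function $f$ with $\|f\|_{C^s}\le1$ and $f(a^j)=ch^s\operatorname{sign}\lambda_j$.

Then $f-\langle\theta,\psi\rangle$ oscillates by at least $ch^s$ for every $\theta$. Any two profiles are joined by $N$ moves. Hence the game $u_1=\dots=u_N=f$ has $\alpha^\star=0$ and $p^\star\ge cd^{-s/N}$. It remains to prove the bound with exponent $s_N/N$.

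### B. A pattern determined by one-sided bounds

In our games, player $k$ bounds the potential from one side by a function $H_k$ that ignores its own action. The bound is an upper bound if $\sigma_k=1$ and a lower bound if $\sigma_k=-1$. We need these bounds to determine a function $H$ of as many variables as possible.

Let $\delta=\pi^{-N}/(6N)$, and let $\chi^\circ$ be the 1-periodic indicator of $[0,1/2)$. Fix a smooth 1-periodic $\chi:\mathbb R\to[0,1]$ that equals $\chi^\circ$ outside a set of measure $\delta$ per period. For $z\in\mathbb R^N$, write $\chi_j=\chi(z_j)$.

- For $N\ge4$, let $H=\chi_N\big(1-\prod_{j<N}(1-\chi_j)\big)$, with $\sigma_1=\sigma_2=-1$ and all other signs $+1$. Obtain $H_k$ from $H$ by replacing $\chi_k$ with $(1+\sigma_k)/2$.
- For $N=3$, let $H=H_1=\chi_2\chi_3$, $H_2=\chi_3$, $H_3=\chi_2$, and $\sigma=(-1,1,1)$.
- For $N=2$, let $H=H_1=\chi_2$, $H_2=\chi_1$, and $\sigma=(-1,1)$.

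Two properties will be used.

**(P1)** If $N\ge3$, then $\sigma_k(H-H_k)\le0$ for all $k$.

**(P2)** Suppose all $\chi_j\in\{0,1\}$, and $\chi_1=\chi_2$ if $N=2$. Then $H=H_k$ for some $k$ with $\sigma_k=1$, and also for some $k$ with $\sigma_k=-1$.

Property (P1) holds because $H$ is nondecreasing in each $\chi_j$. Property (P2) is immediate for $N\le3$, so let $N\ge4$.

If $H=1$, every upper bound equals 1. Also $\chi_j=1$ for some $j<N$, so $H_k=1$ for $k\in\{1,2\}\setminus\{j\}$. If $H=0$, every lower bound equals 0. In that case either $\chi_N=0$, giving $H_3=0$, or all other $\chi_j$ vanish, giving $H_N=0$.

Let $\omega\ge4$ be a power of two. For $N\ge4$, put $n=N$, $D=[0,1]^N$, and $\Xi=\{1,\dots,\omega\}^N$. For $N\le3$, put $n=N-1$, and restrict $D$ to $x_1=x_2$ and $\Xi$ to $\xi_1=\xi_2$. In all cases,
$$|\Xi|=\omega^n,\qquad 2/n=s_N/N.$$
We identify $D$ with $[0,1]^n$ through the last $n$ coordinates.

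### C. Forcing the pattern

**Proposition 6 (Forced oscillation).** *For each $\omega$ there are an affine map $\iota:[0,1]^N\to\mathcal A$, a profile $a^{\rm out}$, and numbers $\rho_\omega>0$ and*
$$\varepsilon_\omega\ge c\,\omega^{-2}(\log\log\omega)^{-s-2}$$
*with the following property. For every $\xi\in\Xi$ there is a $C^\infty$ game $u\in\mathcal U_s$ such that, whenever $\mathcal E_u(\phi)\le\alpha^\star(u)+\varepsilon_\omega$, the function $f=(\phi\circ\iota-\phi(a^{\rm out}))/\rho_\omega$ satisfies*
$$\sigma_k\big(f(x)-H_k(\xi\circ x)\big)\le\delta\qquad\text{for all }k\text{ and }x\in D.\tag{3}$$

*Proof sketch.* Starting with player $k$, the players move in cyclic order. Each writes down a multiple, modulo 1, of the next player's coordinate, and a smooth toll penalizes mistakes. After $O(\log\log\omega)$ moves the profile holds $(\xi_jx_j)_{j\ne k}$ modulo 1, and a small reward proportional to $H_k$ is paid. Mistakes affect $\alpha^\star$ only to second order in the reward. Every near-optimal potential must therefore carry the reward back to the start. Appendix A gives the complete proof. ∎

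### D. Counting features

*Proof of Theorem 3(i).* Let $\omega$ be the least power of two with $\omega^n>16\pi^{2N}(d+1)$. Let $V\subset L^2(D)$ be the complex span of the constants and the components of $\psi\circ\iota$, with orthogonal projection $\Pi$. Suppose that every game in Proposition 6 has $p^\star-\alpha^\star<\varepsilon_\omega$. Then, for each $\xi\in\Xi$, some $f_\xi\in V$ satisfies (3).

Define $H^\circ$ like $H$, with $\chi^\circ$ in place of $\chi$. By (3), $-\delta\le f_\xi\le1+\delta$. By (P2), $|f_\xi(x)-H^\circ(\xi\circ x)|\le\delta$ outside a set of measure $N\delta$. The $L^1$ distance between these two functions is thus at most $3N\delta=\pi^{-N}/2$.

Let $e_\xi(x)=\exp\big(2\pi\mathrm i\sum_{j>N-n}\xi_jx_j\big)$. The pattern $H$ is multilinear in the last $n$ variables $\chi_j$, and the coefficient of their full product is $\pm1$. All other monomials are orthogonal to $e_\xi$. The first Fourier coefficient of $\chi^\circ$ has modulus $1/\pi$, so
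$$|\langle H^\circ(\xi\circ\cdot),e_\xi\rangle|=\pi^{-n}.$$
It follows that $|\langle f_\xi,e_\xi\rangle|\ge\pi^{-N}/2$. Since $\|f_\xi\|_2\le2$, we get $\|\Pi e_\xi\|_2\ge\pi^{-N}/4$.

The functions $e_\xi$ are orthonormal. Bessel's inequality, applied to an orthonormal basis of $V$, gives
$$\frac{\omega^n}{16\pi^{2N}}\le\sum_{\xi\in\Xi}\|\Pi e_\xi\|_2^2\le\dim V\le d+1,$$
a contradiction. Hence some game has gap at least $\varepsilon_\omega$, and $\omega^{-2}\asymp d^{-s_N/N}$. Together with Section III-A, this proves (i). ∎

**Corollary 7 (Concave polynomial games).** *Fix $N\ge2$, $s\ge2$, and $\nu>0$. For all large $d$ and every continuous $\psi:\mathcal A\to\mathbb R^d$, some $u\in\mathcal U_s$ has gap at least $d^{-s_N/N-\nu}$, where each $u_i$ is a polynomial of degree at most $d^\nu$ that is strictly concave in $a_i$.*

*Proof.* Append the feature $\sum_ia_i^2$ to $\psi$, and apply Theorem 3(i) with smoothness $s'>s+4+3/\nu$. By Jackson's theorem, the resulting utilities lie within $d^{-3}$ in $C^s$ of polynomials $q_i$ of degree at most $d^\nu$. This replacement changes the gap by at most $4d^{-3}$.

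Subtracting $a_i^2$ from each $q_i$ shifts all potentials by the appended feature. It therefore preserves both $\alpha^\star$ and the optimum over the enlarged class. Take $u_i=(q_i-a_i^2)/4$. ∎

## IV. Feature Maps Attaining the Exponents

### A. Averaging, for any number of players

Assign to each $x\in[0,1]$ a random point $X(x)\in[0,1]$. Put $Jf(a)=\mathbb E f(X_1(a_1),\dots,X_N(a_N))$, with independent coordinates. The operator $J$ does not increase the supremum norm, and it preserves independence of $a_i$. Applying it to (1) gives
$$\mathcal E_u(J\phi)\le\mathcal E_u(\phi)+2\max_i\|Ju_i-u_i\|_\infty.\tag{4}$$
Only the smoothness of the utilities enters this bound. We use two such operators.

The first is unbiased rounding to a grid of mesh $h$, which gives the multilinear interpolant $I_h$. It applies to every function. For $j\in\{1,2\}$, its error is at most $Ch^j$ times a bound on the derivatives of order $j$. By (4), $\alpha^\star$ is therefore also the infimum over continuous potentials.

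For the second, write $x=(1-\cos\vartheta)/2$ and set $X=(1-\cos(\vartheta+\zeta))/2$. Here $\zeta\in[-\pi,\pi]$ has the Jackson density, an even nonnegative trigonometric polynomial of degree at most $k$ with $\mathbb E\zeta^2=O(k^{-2})$ [11]. The resulting operator $J_k$ maps continuous functions to polynomials of degree at most $k$.

Both $|\mathbb EX-x|$ and $\mathbb E(X-x)^2$ are $O(k^{-2})$. Taylor's formula then gives $\|J_ku_i-u_i\|_\infty\le Ck^{-\min\{s,2\}}$. By (4), the $(k+1)^N$ monomials of degree at most $k$ have gap at most $Ck^{-\min\{s,2\}}$. This proves Theorem 3(ii) when $N\ge4$ or $s\le2$.

### B. Two players

Let $s\ge2$ and $\alpha>\alpha^\star(u)$. Choose continuous $\phi,g_1,g_2$ satisfying (1), and put $v_i=u_i+J_kg_i$. Averaging the inequality $|u_1+g_1-u_2-g_2|\le\alpha$ gives $|v_1-v_2|\le\alpha+Ck^{-2}$. By (1), the potential $(v_1+v_2)/2$ has error at most $\alpha+Ck^{-2}$.

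Each $J_kg_i$ is a univariate polynomial of degree at most $k$. Replace the remaining term $(u_1+u_2)/2$ by a polynomial of degree at most $\sqrt k$, at a cost $Ck^{-s/2}$. This uses $O(k)$ monomials in total. Hence $\gamma_{2,s}(d)\le Cd^{-\min\{s,4\}/2}$.

### C. Three players

With three players, an optimal potential can be assembled locally from functions whose rough part involves only two actions. To choose the pieces, we need a modulus of continuity. Call a function *folded* if it is defined on $\mathbb R^3$ and is even and 2-periodic in each variable.

**Lemma 8 (Regularity for three players).** *Let $u$ be a three-player game with folded $C^2$ utilities and $\alpha=\alpha^\star(u)>0$. Suppose $|u_i|\le7\alpha$, and all first and second derivatives are bounded by $\kappa\ge\alpha$. Then some $\phi$ satisfies $\mathcal E_u(\phi)=\alpha$ and, for $0<\lambda\le1$,*
$$|\phi(a)-\phi(b)|\le C\alpha\lambda^{2/3}\qquad\text{whenever }\|a-b\|_\infty\le\lambda\alpha/\kappa.$$

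**Proposition 9 (Three-player features).** *Let $N=3$, $s\ge3$, and $0<\varepsilon<1/2$. There is a continuous feature map with gap at most $C\varepsilon$ on all of $\mathcal U_s$. Its dimension is $O(\varepsilon^{-1})$ if $s\ge5$, $O(\varepsilon^{-1}\log(1/\varepsilon))$ if $s=4$, and $O(\varepsilon^{-6/5})$ if $s=3$.*

*Proof sketch.* Among three numbers, either all are close or one extreme is separated from the other two. Apply this to the functions $u_i+g_i$ in (1). By Lemma 8, the same alternative holds throughout each cell of a coarse grid. On that cell, either a constant or a shift of one $u_j+g_j$ satisfies (1), and $g_j$ depends on only two actions. Appendices B and C give the complete proofs. ∎

Solving for $\varepsilon$ in terms of $d$ completes the proof of Theorem 3(ii).

## V. Conclusion

For smooth games with scalar actions, the best worst-case rate of a prescribed linear class saturates at $d^{-2}$ for two players, at $d^{-1}$ for three, and at $d^{-2/N}$ for $N\ge4$, up to logarithmic factors. The lower bounds hold however the optimization within the class is performed. They are worst-case bounds: the hard game depends on the features and on $d$. We have not determined the exponent at $(N,s)=(3,3)$, the exact logarithmic factors, or the rates for vector actions.

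## Appendix A. Proof of Proposition 6

We build an unnormalized game and rescale it at the end. Player indices are taken modulo $N$.

### 1) Parameters

Put $\omega_0=K_0=1$. While $\omega_{\ell-1}<\omega$, let $K_\ell$ be the largest power of two not exceeding $\min\{2\omega_{\ell-1}^{1/s},\ \omega/\omega_{\ell-1}\}$, and put $\omega_\ell=K_\ell\omega_{\ell-1}$.

Every factor with $\ell\ge1$ is at least 2, and all but the last exceed $\omega_{\ell-1}^{1/s}$. The process therefore stops at $\omega_R=\omega$ with $R\le C\log\log\omega$. Moreover,
$$K_\ell^s\le2^s\omega_\ell\qquad(0\le\ell\le R).\tag{5}$$
Let $\Lambda=\|\chi'\|_\infty\ge1$, and set
$$\tau=(R+1)(N-1)+1,\qquad T=\tau+N-1,$$
$$\rho=\frac{\delta}{3\cdot2^s\Lambda^2\omega^2T}\le\frac14,\qquad\varepsilon=2^s(\rho\Lambda\omega)^2=\frac{\delta\rho}{3T}.$$

### 2) Chains of boxes

In each action set, take $NT+2$ disjoint open intervals of length $1/(NT+2)$. Label them *in*, *out*, and $(k,t)$ for $1\le k\le N$ and $1\le t\le T$. Identify each interval affinely with $(-1,2)$, which defines a local coordinate.

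A *box* is a product of such intervals, one for each player. Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals 1 on $[0,1]$ and has compact support in $(-1,2)$. For a box $B$, let $\beta_B$ be the product of $\beta$ over the local coordinates, extended by zero.

For each player $k$, define a chain of boxes $B_0,\dots,B_T$, with $k$ suppressed in the notation. In $B_0$ all labels are *in*. At step $t$, the *mover* $i_t=k+t-1$ changes its label to $(k,t)$ if $t<\tau$, and to *out* otherwise. In $B_T$ all labels are *out*.

No player returns to an earlier label, and for $0<t<T$ the box $B_t$ carries some label $(k,t')$. Hence all these boxes are distinct, except that the chains share $B_0$ and $B_T$.

The *tube* $Z_t$ is the union of the $i_t$-lines through $B_t$. It contains $B_{t-1}$ and $B_t$. We claim that distinct steps with the same mover, over all chains, have disjoint tubes. It suffices to recover the step from the mover and the other players' labels.

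For $1<t<T$, those labels include some $(k,t')$. This identifies the chain and gives $t'<t<t'+N$, so the mover determines $t$. For $t=1$ those labels are all *in*, and for $t=T$ they are all *out*. In these two cases the mover determines the chain. This proves the claim.

Let $x$ denote the local coordinates on $B_0$, and let $\iota(x)$ be the corresponding profile. Along chain $k$, put $(y_{1-N},\dots,y_0)=(x_k,\dots,x_{k+N-1})$, and let $y_t$ be the mover's local coordinate after step $t$. The coordinates held fixed at step $t$ are
$$Y_t=(y_{t-N+1},\dots,y_{t-1}).$$
Thus $B_t$ has coordinates $(Y_t,y_t)=(y_{t-N+1},Y_{t+1})$.

### 3) Utilities

Divide the steps $1\le t<\tau$ into consecutive rounds $\ell=0,\dots,R$ of $N-1$ steps each. Put $\mu_t=\xi_{k+t}/\omega$ in round 0, and $\mu_t=K_\ell$ in round $\ell\ge1$.

Regard $H_k$ as a function of $(z_{k+1},\dots,z_{k+N-1})$. Define $W_\tau(Y_\tau)=\rho H_k(Y_\tau)$, put $W_t=0$ for $t>\tau$, and set
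$$W_t(Y_t)=W_{t+1}(y_{t-N+2},\dots,y_{t-1},\ \mu_ty_{t-N+1})\qquad(1\le t<\tau).$$
Each round multiplies each of the $N-1$ arguments once. Hence $W_1(Y_1)=\rho H_k(\xi\circ x)$. Also put $W_0=\rho H(\xi\circ x)$ on $B_0$. All these functions take values in $[0,\rho]$.

Define tolls $P_t$ on $B_t$ by
$$P_t=\begin{cases}\tfrac14K_\ell^{-s}\sin^2\pi(y_t-\mu_ty_{t-N+1}),&t\text{ in round }\ell,\\ \sigma_kW_\tau(Y_\tau),&t=\tau,\\ 0,&t>\tau.\end{cases}$$
Put $P_0=0$ if $N\ge3$, and $P_0=\frac14\sin^2\pi(x_1-x_2)$ if $N=2$. Note that $|P_t|\le1/4$ for all $t$.

The utility $u_i$ is the sum, over all steps of all chains with mover $i$, of
$$\sigma_k\Big[\big(\tfrac12-P_t\big)\beta_{B_t}-\big(\tfrac12-\mathbf 1_{\{t=1\}}P_0\big)\beta_{B_{t-1}}\Big].\tag{6}$$
These terms are $C^\infty$ and are supported in disjoint tubes. In local coordinates their $C^s$ norms are at most $C$, because the factor $K_\ell^{-s}$ absorbs $s$ derivatives. Thus $\|u_i\|_{C^s}\le CT^s$.

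### 4) An upper bound on $\alpha^\star$

We first show that
$$\sigma_k(W_t-W_{t+1})\le P_t+\varepsilon\qquad\text{on }B_t,\quad0\le t\le T.\tag{7}$$
For $t\ge\tau$, the left side equals $P_t$.

Suppose $t$ lies in round $\ell$. The last argument of $W_{t+1}$ enters $H_k$ multiplied by the integer $\omega/\omega_\ell$. So $W_{t+1}$ is 1-periodic in that argument, with Lipschitz constant $\rho\Lambda\omega/\omega_\ell$. Put $S=|\sin\pi(y_t-\mu_ty_{t-N+1})|$. Using $\operatorname{dist}(v,\mathbb Z)\le|\sin\pi v|/2$ and (5), we obtain
$$|W_t-W_{t+1}|\le\frac{\rho\Lambda\omega}{2\omega_\ell}S\le\frac{S^2}{4K_\ell^s}+K_\ell^s\Big(\frac{\rho\Lambda\omega}{2\omega_\ell}\Big)^2\le P_t+\varepsilon.$$

For $t=0$ and $N\ge3$, (7) follows from (P1). For $t=0$ and $N=2$, we have $\xi_1=\xi_2\le\omega$, so $|W_0-W_1|\le\rho\Lambda\omega\operatorname{dist}(x_1-x_2,\mathbb Z)$. The displayed estimate then applies with $\ell=0$. This proves (7).

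Define $\phi=W_0$ on $B_0$, $\phi=W_{t+1}(Y_{t+1})$ on $B_t$ for $t\ge1$, and $\phi=0$ elsewhere. All chains give the value 0 on $B_T$. Define $g_i=W_t(Y_t)$ on each tube with mover $i$, and $g_i=0$ elsewhere. Then $g_i$ depends only on $a_{-i}$, and $\phi,g_i\in[0,\rho]$.

For a step $t$ of chain $k$ with mover $i$, consider $G=\sigma_k(u_i+g_i-\phi)$.

- On $B_t$, we have $G=(\frac12-P_t)\beta_{B_t}+\sigma_k(W_t-W_{t+1})$. By (7), $-\rho\le G\le\frac12+\varepsilon$.
- On $B_{t-1}$ with $t\ge2$, we have $g_i=\phi$, so $|G|\le\frac12$.
- On $B_0$ with $t=1$, we have $G=-(\frac12-P_0)\beta_{B_0}-\sigma_k(W_0-W_1)$. By (7), $-\frac12-\varepsilon\le G\le\rho$.

At all remaining profiles, $u_i=0$ and $|g_i-\phi|\le\rho$. By (1), $\alpha^\star(u)\le1+2\varepsilon$.

### 5) Near-optimal potentials

Now let $\phi$ be any function with $\mathcal E_u(\phi)\le\alpha^\star(u)+\varepsilon\le1+3\varepsilon$. Fix $x\in D$ and a player $k$. Follow chain $k$ from $a^0=\iota(x)$. For $t<\tau$, take $y_t$ to be the fractional part of $\mu_ty_{t-N+1}$, and for $t\ge\tau$ take $y_t=0$. The path $a^0,\dots,a^T$ ends at a profile $a^{\rm out}$ that is independent of $x$, $k$, and $\xi$.

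Along this path all cutoffs equal 1. The multipliers after round 0 are integers, so $Y_\tau\equiv(\xi_jx_j)_{j\ne k}$ modulo 1. All tolls vanish except $P_\tau=\sigma_k\rho H_k(\xi\circ x)$. By (6), step $t$ has $\sigma_k\Delta u_{i_t}=1-P_t$. Therefore
$$\sigma_k\big(\phi(a^{t-1})-\phi(a^t)\big)\le\mathcal E_u(\phi)-1+P_t\le P_t+3\varepsilon.$$
Summing over $t$ and using $3T\varepsilon=\delta\rho$ gives (3), with $\rho$ in place of $\rho_\omega$.

Finally, divide $u$, $\rho$, and $\varepsilon$ by $CT^s$. The game then lies in $\mathcal U_s$, and $\varepsilon_\omega\ge c\,\omega^{-2}T^{-s-2}$ with $T\le C\log\log\omega$. ∎

## Appendix B. Proof of Lemma 8

### 1) An optimal potential

Give each move of player $i$ the cost $\alpha-\Delta u_i$, which is at most $15\alpha$. Along a closed path of $m$ moves, the utility increments sum to at most $m\,\mathcal E_u(\phi')$ for every $\phi'$. Closed paths therefore have nonnegative cost. Three more moves close any path, so every path costs at least $-45\alpha$.

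Let $\phi(a)$ be the infimum of the costs of paths starting at $a$, including the empty path. Then $-45\alpha\le\phi\le0$. For every move, $\phi(a)\le\alpha-\Delta u_i+\phi(a')$. Applying this also to the reverse move gives $\mathcal E_u(\phi)=\alpha$.

### 2) Shortening two-player paths

Fix two profiles with the same third coordinate. Let $M_m$ be the least cost of joining them with at most $m$ moves of players 1 and 2. We claim that
$$M_{m-1}\le M_m+32\kappa/m^2\qquad(m\ge10).\tag{8}$$

Take a minimizing path. The claim is immediate if it has fewer than $m$ moves. It is also immediate if one player moves twice in succession, since merging those moves saves $\alpha$. So assume that the players alternate and make $m$ moves.

Excluding its last move, player 1 chooses at least $\lfloor m/2\rfloor-1$ values in $[0,1]$. Two of them are within $4/m$ of each other. As a function of one of these values, the cost is even and 2-periodic, and its second derivative is at most $4\kappa$ in modulus. It is minimized at the present value, so its first derivative vanishes there. Making the two values equal thus costs at most $32\kappa/m^2$.

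The two moves of player 2 that follow these choices now lie on the same line. Exchanging their destinations leaves the total cost unchanged. It splits the path into a shorter path with the original endpoints and a closed path. Discarding the closed path proves (8).

Summing (8) gives $M_T\le\inf_mM_m+32\kappa/T$ for $T\ge10$.

### 3) Continuity

Let $T=\lceil10\lambda^{-2/3}\kappa/\alpha\rceil$. Take a path from $a$ of cost at most $\phi(a)+\kappa/T$. Shorten the part before the first move of player 3, or the whole path if there is no such move, to at most $T$ moves.

Let $F(z)$ be the cost of making the same choices starting from $(a_1,a_2,z)$. Then
$$F(a_3)\le\phi(a)+33\kappa/T\le4\alpha,\qquad F(z)\ge\phi(a_1,a_2,z)\ge-45\alpha.$$
Only the first $T+1$ moves depend on $z$, so $|F''|\le4T\kappa$. Since $F$ is even and 2-periodic, the lower bound $F\ge-45\alpha$ holds on all of $\mathbb R$.

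The elementary inequality $(F')^2\le2\|F''\|_\infty(F-\inf F)$ now gives $|F'(a_3)|\le C\sqrt{T\kappa\alpha}$. For $|z-a_3|\le\lambda\alpha/\kappa$, Taylor's formula yields
$$\phi(a_1,a_2,z)-\phi(a)\le\frac{33\kappa}T+C\sqrt{T\kappa\alpha}\,\frac{\lambda\alpha}\kappa+\frac{2T\lambda^2\alpha^2}\kappa\le C\alpha\lambda^{2/3}.$$
Exchange the two profiles, and repeat the argument for the other two coordinates. ∎

## Appendix C. Proof of Proposition 9

### 1) Normalization

Substitute $(1-\cos\pi a_i)/2$ for each action $a_i$. This homeomorphism preserves $\alpha=\alpha^\star(u)\le1$ and the continuity of features. The utilities become folded, with $C^s$ norms at most $C$.

Define $\phi^0$ by (2). Every $\phi$ satisfies $|\phi-\phi(0)-\phi^0|\le3\mathcal E_u(\phi)$, so $\mathcal E_u(\phi^0)\le7\alpha$. By Jackson's theorem, $O(\varepsilon^{-3/s})$ monomials approximate $\phi^0$ within $\varepsilon$. This settles the case $\alpha\le\varepsilon$.

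If $\alpha>\varepsilon$, put
$$\tilde u_i(a)=(u_i-\phi^0)(a)-(u_i-\phi^0)(0,a_{-i}).$$
Then $\mathcal E_u(\phi^0+\phi)=\mathcal E_{\tilde u}(\phi)$ for all $\phi$, so it suffices to treat $\tilde u$. We rename it $u$.

These utilities are folded and satisfy $|u_i|\le7\alpha$ and $\|u_i\|_{C^s}\le C$. By the Landau–Kolmogorov inequality, their derivatives of order $j$ are at most $C\alpha^{1-j/s}$. Lemma 8 therefore applies with $\kappa=C\alpha^{1-2/s}$.

Take $\phi$ from that lemma, let $g_i$ be the midpoints in (1), and put $v_i=u_i+g_i$. Then $|v_i-v_j|\le\alpha$. Each $g_i$ inherits the modulus of continuity of $\phi-u_i$. Fixing $\lambda$ small enough gives a grid mesh $\eta\asymp\alpha^{2/s}$ such that
$$|v_i(a)-v_i(b)|\le\alpha/8\qquad\text{whenever }\|a-b\|_\infty\le2\eta.\tag{9}$$
Choose a second mesh $h\asymp\sqrt{\varepsilon/\kappa}$, so that $\|I_hu_i-u_i\|_\infty\le C\varepsilon$. Both meshes can be chosen to depend only on $\varepsilon$ and the power of two $\bar\alpha\in[\alpha,2\alpha)$.

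If $h>\eta$, use $I_h\phi$. By (4), it has error at most $\alpha+C\varepsilon$, and it uses $O(h^{-3})$ features. We now treat $h\le\eta$.

### 2) Local selection

Put $w_i=I_hv_i$, so that $|w_i-w_j|\le\alpha$. For each node $b$ of the $\eta$-grid, let $L_b$ be its multilinear hat function, with support $Q_b$. By (9), $|w_i-v_i(b)|\le\alpha/8$ on $Q_b$. At least one of the following cases holds.

- The three numbers $v_i(b)$ have range at most $\alpha/2$. Let $\phi_b$ be the constant at the midpoint of that range.
- Some $v_j(b)$ exceeds both others by more than $\alpha/4$. Then $w_j$ is the largest throughout $Q_b$. Let $\phi_b=w_j-\alpha/2$.
- Some $v_j(b)$ is below both others by more than $\alpha/4$. Then $w_j$ is the smallest throughout $Q_b$. Let $\phi_b=w_j+\alpha/2$.

In each case, $|\phi_b-w_i|\le\alpha/2$ on $Q_b$ for all $i$. Hence $\hat\phi=\sum_bL_b\phi_b$ satisfies $|\hat\phi-I_hu_i-I_hg_i|\le\alpha/2$ everywhere. By (1), $\mathcal E_u(\hat\phi)\le\alpha+C\varepsilon$.

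In each nonconstant $\phi_b$, replace $I_hu_j$ by a polynomial within $C\varepsilon$ of $u_j$ on $Q_b$. Degree $O(1+\eta\varepsilon^{-1/s})$ suffices, and the error grows by at most $C\varepsilon$. The other term, $I_hg_j$, depends on only two actions. On $Q_b$ it is a combination of $O(\eta^2/h^2)$ bivariate hat functions.

Take as features the products of each $L_b$ with these polynomials and with these hat functions, for all three choices of $j$. There are $O(\eta^{-3})$ nodes, so the number of features is $O(\eta^{-1}h^{-2}+\varepsilon^{-3/s})$.

### 3) Counting

In both cases, $h>\eta$ and $h\le\eta$, the features depend only on $\bar\alpha$ and $\varepsilon$. Their number is
$$O\Big(\min\big\{\bar\alpha^{1-4/s}\varepsilon^{-1},\ \bar\alpha^{3/2-3/s}\varepsilon^{-3/2}\big\}+\varepsilon^{-3/s}\Big).$$
Take their union over all powers of two $\bar\alpha\in(\varepsilon,1]$, together with the monomials used for $\phi^0$. The resulting feature map does not depend on the game.

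For $s\ge5$, the first terms of the minima have geometric sum $O(\varepsilon^{-1})$. For $s=4$, their sum is $O(\varepsilon^{-1}\log(1/\varepsilon))$. For $s=3$, the minimum peaks at $\bar\alpha\asymp\varepsilon^{3/5}$ and decays geometrically on both sides, which gives $O(\varepsilon^{-6/5})$. In each case the remaining contribution, $O(\varepsilon^{-3/s}\log(1/\varepsilon))$, is of lower order. ∎
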